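# Dimension-Free Black-Box Control of Partially Observable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider *black-box* online control, in which an unknown and possibly unstable linear system must be controlled along a single trajectory, with no stabilizing controller given. Under adversarial disturbances, the known regret bound for this problem is exponential in the state dimension, and it requires full observation and controllability. We remove all three restrictions. States and observations may lie in arbitrary Hilbert spaces, and the system need only be stabilizable and detectable. With $d_u$ inputs, adversarial disturbances and adversarial strongly convex costs, we show that the minimax regret is $2^{\Theta(d_u)}+\widetilde\Theta(d_u\sqrt T)$ for fixed norm and stability constants. The main technical step is a convex procedure that turns a short initial segment of the unstable impulse response into a stabilizing output-feedback controller, without estimating a state-space model.

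## 1 Introduction

Regret is a standard measure of how quickly a controller adapts to an unknown linear system, under both stochastic noise (Abbasi-Yadkori and Szepesvári, 2011; Simchowitz and Foster, 2020) and adversarial disturbances (Hazan et al., 2020). Many physical systems, such as fluid flows, have a few actuators, a very large or infinite-dimensional state, and unstable dynamics. A learner facing such a system has two tasks. It must *stabilize* the system, and it must then *improve* the controller until it competes with the best one in hindsight.

Which dimension determines the cost of these tasks? Three lines of work give partial answers. The first treats partial observations and obtains $\widetilde O(\sqrt T)$ regret for smooth, strongly convex costs (Simchowitz et al., 2020; Simchowitz, 2020). It assumes that a stabilizing controller is given, and its bounds grow with the observation dimension.

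The second, begun by Perdomo et al. (2021), seeks *dimension-free* guarantees. They study fully observed systems on a Hilbert space, with quadratic costs and Gaussian noise. When the noise covariance has eigenvalues $j^{-\alpha}$, their regret is $T^{1/2+1/(2\alpha)+o(1)}$. Their learner needs either an operator-norm estimate of the system, or a stabilizing controller together with an alignment condition.

The third gives the learner no initial controller. For fully observed, controllable systems, Chen and Hazan (2021) obtain regret $2^{\widetilde O(\mathcal L)}+\widetilde O(\mathrm{poly}(\mathcal L)T^{2/3})$ under adversarial disturbances and convex costs, and the same with $\sqrt T$ for the linear quadratic regulator. Here $\mathcal L$ is at least the state dimension. They also prove a $2^{\Omega(\mathcal L)}$ lower bound.

This lower bound seems to rule out dimension-free control without prior knowledge. Its hard instances, however, have as many inputs as states. To our knowledge, it has remained open whether black-box control admits any regret bound that is independent of the state dimension. We show that it does.

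- We give a deterministic procedure that stabilizes any stabilizable and detectable system from partial, adversarially perturbed observations. For fixed norm and stability constants, it uses $O(d_u)$ steps and signals of size $2^{O(d_u)}$.
- We prove regret $2^{O(d_u)}+\widetilde O(d_u\sqrt T)$ for strongly convex, possibly nonsmooth costs, against stabilizing dynamic controllers of any order. The bound involves neither the state dimension nor the observation dimension. A variant needs no information besides $d_u$ and $T$.
- We show that both terms are necessary in our model.

**Notation.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $X^\top$ for the adjoint. The symbol $\mathrm{poly}(\kappa)$ denotes a quantity bounded by $\kappa^a$, where $a$ is an absolute constant that may vary between occurrences.

A *signal* is a sequence $(z_t)_{t\ge0}$ of vectors, taken to be zero for $t<0$. We write $\|z\|_2^2=\sum_t\|z_t\|^2$, and $\sigma^k z$ for $z$ delayed by $k$ steps. A *filter* is a sequence $(F_j)_{j\ge0}$ of bounded operators. It acts by $(Fz)_t=\sum_{j\le t}F_jz_{t-j}$, and filters are multiplied by convolution. For a vector $\alpha$, $F\alpha$ is the signal $(F_t\alpha)_{t\ge 0}$. For $\gamma>0$, the norm
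$$\|F\|_\gamma=\sum\nolimits_j e^{\gamma j}\|F_j\|$$
is submultiplicative, and it bounds the gain of $F$ in both the supremum norm and $\|\cdot\|_2$.

## 2 Problem setup

Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces of any dimension. Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\nu_t,\tag{2.1}$$
with $x_t\in\mathcal X$, $y_t\in\mathcal Y$ and $u_t\in\mathbb R^{d_u}$. Put $z_t=(y_t,u_t)$. At step $t$, the learner sees $y_t$, chooses $u_t$, pays $c_t(z_t)$, and receives one subgradient $r_t\in\partial c_t(z_t)$. The operators $A,B,C$ are unknown, and the system is never reset.

**Assumption 1.** The initial state, disturbances and costs are fixed in advance. For some $\kappa\ge2$ and $1\le\tau\le\kappa$:

1. $\|A\|,\|B\|,\|C\|\le\kappa$.
2. (Stabilizability.) Some $K$ with $\|K\|\le\kappa$ satisfies $\|(A+BK)^j\|\le\kappa e^{-j/\tau}$ for all $j\ge0$.
3. (Detectability.) Some $L$ with $\|L\|\le\kappa$ satisfies $\|(A+LC)^j\|\le\kappa e^{-j/\tau}$ for all $j\ge0$.
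4. $\|x_0\|,\|w_t\|,\|\nu_t\|\le\kappa$.
5. Each $c_t$ is convex and continuous, $0\le c_t(z)\le\kappa(1+\|z\|^2)$, and its subgradients at $z$ have norm at most $\kappa(1+\|z\|)$.

The learner does not know $K$ or $L$. It knows $\kappa$ and $\tau$, except in Corollary 1.

The benchmark $\Pi$ consists of the controllers
$$\xi_{t+1}=A_\pi\xi_t+B_\pi y_t,\qquad u_t=C_\pi\xi_t+D_\pi y_t,\qquad\xi_0=0,$$
with $\xi_t$ in any Hilbert space, such that $\|B_\pi\|,\|C_\pi\|,\|D_\pi\|\le\kappa$ and
$$A_{\rm cl}=\begin{bmatrix}A+BD_\pi C&BC_\pi\\ B_\pi C&A_\pi\end{bmatrix}\quad\text{satisfies}\quad\|A_{\rm cl}^j\|\le\kappa e^{-j/\tau}\ \text{ for all } j\ge0.$$
Let $z^\pi$ be the trajectory of $\pi$ under the same initial state and disturbances. The regret is
$$\mathrm{Reg}_T=\sum_{t<T}c_t(z_t)-\inf_{\pi\in\Pi}\sum_{t<T}c_t(z_t^\pi).$$

### 2.1 Input-output model of the system

The impulse response of (2.1) is the filter $G$ with $G_0=0$ and $G_j=CA^{j-1}B$. It may grow exponentially. We call $(Gu,u)$ a *nominal trajectory*, since it is what the inputs $u$ produce from $x_0=0$ without disturbances. The square-summable nominal trajectories form a linear space $\mathcal G$ that is closed under delays.

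The next proposition describes the system by filters that decay. In finite dimension, it is the classical coprime factorization obtained from linear quadratic control (Nett et al., 1984; Vidyasagar, 1985; Meyer and Franklin, 1987). We include a proof to obtain dimension-free constants.

**Proposition 1.** Under Assumptions 1.1–1.4, let $\beta=\kappa^{a_0}$ for a large enough absolute constant $a_0$. There are a gain $K_\star$ with $\|K_\star\|\le\beta$ and filters $R,S$ with the following properties.

1. $SR=I$ and $S_0=[0\ \ I]$. The norms of $(A+BK_\star)^j$, $R_j$ and $S_j$ are at most $\beta e^{-j/\beta}$.
2. $R\alpha$ has the least norm among the elements of $\mathcal G$ with first input $\alpha$. Every such element $z$ satisfies
$$\|z-R\alpha\|_2^2=\|z\|_2^2-\|R\alpha\|_2^2.\tag{2.2}$$
3. There is a signal $z^\circ$, independent of the inputs and with $\|z^\circ_t\|\le\beta$, such that every input sequence in (2.1) gives $z=Rs+z^\circ$, where $s_t=u_t-K_\star x_t$.

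*Proof.* Let $V(x)$ be the infimum of $\|z\|_2^2$ over disturbance-free trajectories started at $x$. The gain $K$ shows that $V(x)\le\mathrm{poly}(\kappa)\|x\|^2$. The square-summable trajectories from $x$ form a translate of $\mathcal G$. Their common projection onto $\mathcal G^\perp$ is linear in $x$ and has squared norm $V(x)$. Hence $V(x)=\langle x,Px\rangle$ for a bounded $P\succeq0$.

Bellman's equation reads $V(x)=\inf_u\{\|Cx\|^2+\|u\|^2+V(Ax+Bu)\}$. The infimum is attained at $u=K_\star x$, where $K_\star=-(I+B^\top PB)^{-1}B^\top PA$. With $A_\star=A+BK_\star$, we get
$$V(x)=\|Cx\|^2+\|K_\star x\|^2+V(A_\star x).$$
Thus $\|K_\star\|\le\mathrm{poly}(\kappa)$, and summing over time shows that the feedback $K_\star$ attains $V$.

Let $A_L=A+LC$ and $E=[-L\ \ B]$. Every trajectory of (2.1) satisfies
$$x_{t+1}=A_Lx_t+Ez_t+L\nu_t+w_t.\tag{2.3}$$
Applying this to the disturbance-free trajectory of $K_\star$, Young's convolution inequality gives
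$$Q(x):=\sum\nolimits_t\|A_\star^tx\|^2\le q\|x\|^2,\qquad q=\mathrm{poly}(\kappa).$$
Since $Q(A_\star x)=Q(x)-\|x\|^2\le(1-1/q)Q(x)$, we have $\|A_\star^j\|^2\le qe^{-j/q}$.

Set $R_0=[0;I]$, $S_0=[0\ \ I]$, and for $j\ge1$,
$$R_j=[C;K_\star]A_\star^{j-1}B,\qquad S_j=-K_\star A_L^{j-1}E.$$
Then $Rs$ is the nominal trajectory of $u_t=K_\star x_t+s_t$. By (2.3), a nominal trajectory has $(Sz)_t=u_t-K_\star x_t$. This gives $SR=I$ and proves item 1.

Item 2 holds because $K_\star$ attains $V(B\alpha)$, and the least-norm element of an affine set is orthogonal to its direction space. For item 3, let $z^\circ$ be the trajectory of (2.1) under $u_t=K_\star x_t$, and use linearity. ∎

Assumptions 1.2 and 1.3 are automatic when $\Pi$ is nonempty, after replacing $\kappa$ and $\tau$ by $\mathrm{poly}(\kappa)$. Indeed, without disturbances, any $\pi\in\Pi$ achieves $\sum_t(\|x_t\|^2+\|u_t\|^2)\le\mathrm{poly}(\kappa)\|x_0\|^2$. The argument above with $C=I$, where $Q\le V$ directly, then yields $K$. The adjoint closed loop yields $L$ in the same way.

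The next proposition shows that the trajectory of any benchmark controller is a fixed filter of the learner's own trajectory. This filter is the parallel projection of the feedback loop (Doyle et al., 1993).

**Proposition 2.** If $a_0$ is large enough, every $\pi\in\Pi$ satisfies $\|z^\pi_t\|\le\beta$. Moreover, there is a filter $\Phi^\pi$ such that $z^\pi=\Phi^\pi z$ for every input sequence of the learner. It satisfies $\|\Phi^\pi_j\|\le\beta e^{-j/\beta}$ and $\Phi_0^\pi(y,u)=(y,D_\pi y)$.

*Proof.* The first claim follows from the decay of $A_{\rm cl}^j$ and Assumption 1.4. For the second, let $\chi_t=x_t^\pi-x_t$. Then
$$y_t^\pi=y_t+C\chi_t,\qquad u_t^\pi=C_\pi\xi_t+D_\pi y^\pi_t.$$
The disturbances cancel in the recursion for $\chi_t$, which leaves
$$(\chi_{t+1},\xi_{t+1})=A_{\rm cl}(\chi_t,\xi_t)+(BD_\pi y_t-Bu_t,\ B_\pi y_t),\qquad(\chi_0,\xi_0)=0.$$
Unrolling this recursion gives $\Phi^\pi$. ∎

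## 3 Method

We first learn a filter $\hat S$ of finite length $W$, with $\hat S_0=[0\ \ I]$, that is an approximate left inverse of $R$. We then control the system through the new input $v=\hat Sz$. To apply a chosen $v_t$, we play
$$u_t=v_t-\sum\nolimits_{j=1}^{W-1}\hat S_jz_{t-j}.\tag{3.1}$$
The map from $v$ to $z$ will be stable. We estimate it and learn $v_t$ as a function of the recent history.

For a large enough absolute constant $a_1$, the parameters are
$$b=\lceil a_1\log\kappa\rceil,\quad\varepsilon=e^{-b},\quad H=\lceil2\tau b\rceil,\quad J=\lceil\beta b\rceil,\quad W=H+J,\quad\gamma=1/W,$$
$$T_0=Hd_u,\quad T_1=T_0+\lceil W\log(18\beta^4\kappa^{6T_0})\rceil,\quad\ell=\lceil W\log T\rceil,\quad U=3\beta^3,\quad\eta=\sqrt{d_u/T}.$$
Let $e_1,\dots,e_{d_u}$ be the standard basis of $\mathbb R^{d_u}$.

> **Algorithm 1: Dimension-free black-box control** (stopped at time $T$)
>
> 1. **Input:** $\kappa,\tau,T$ and an integer $N_0\ge1$. Put $N=\ell N_0$ and $T_2=T_1+N+\ell$.
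> 2. For $t<T_0$, run Algorithm 2 to obtain $\hat S$. Use (3.1) from then on.
> 3. For $T_0\le t<T_1$, set $v_t=0$.
> 4. For $T_1\le t<T_2$, draw $v_t$ independently and uniformly from $\{\pm e_1,\dots,\pm e_{d_u}\}$. Set
> $$\hat F_j=\frac{d_u}{N}\sum_{t=T_1}^{T_1+N-1}z_{t+j}v_t^\top\ \ (0\le j<\ell),\qquad\hat F_j=0\ \ (j\ge\ell).$$
> 5. For $t\ge T_2$, form $h_t=(y_t,z_{t-1},\dots,z_{t-\ell+1})$. Let $v_t$ be the projection of $\Theta_th_t$ onto the ball of radius $U$, with $\Theta_t$ given by (3.5).

### 3.1 Learning a stabilizing controller

By Proposition 1, $R\alpha$ is the cheapest way to bring the system to rest after the input $\alpha$. This response may last $\mathrm{poly}(\kappa)$ steps, whereas each step of open-loop probing can multiply the state by $\kappa$. We therefore probe each input for only $H=O(\tau\log\kappa)$ steps, and assemble $R\alpha$ from delayed trajectories of length $H$.

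Given an estimate $\hat G$ and inputs $u=(u_0,\dots,u_{H-1})$, let $\hat z(u)$ be the signal equal to $((\hat Gu)_t,u_t)$ for $t<H$ and zero afterwards. To favor pieces that come to rest, we penalize them by the norm
$$|z|_\tau^2=\sum\nolimits_t e^{t/\tau}\|z_t\|^2.$$

> **Algorithm 2: Stabilization from short responses**
>
> 1. Let $\Lambda=\kappa^{4H}$. For $i=1,\dots,d_u$, play $\Lambda^ie_i$ at time $(i-1)H$. Play zero at all other times before $T_0$.
> 2. Set $\hat G_0=0$ and $\hat G_je_i=\Lambda^{-i}y_{(i-1)H+j}$ for $1\le j<H$.
> 3. For $\alpha\in\mathbb R^{d_u}$, solve
> $$\min_{u^{(0)},\dots,u^{(J-1)}:\ u^{(0)}_0=\alpha}\ \Big\|\sum_{k<J}\sigma^k\hat z(u^{(k)})\Big\|_2^2+\varepsilon\sum_{k<J}|\hat z(u^{(k)})|_\tau^2.\tag{3.2}$$
> Let $\hat R\alpha=\sum_{k<J}\sigma^k\hat z(u^{(k)})$ at the minimizer.
> 4. **Return** a filter $\hat S$, supported on $[0,W)$, that solves
> $$\min\ \|\hat S\hat R-I\|_\gamma\quad\text{subject to}\quad\hat S_0=[0\ \ I],\quad\|\hat S\|_\gamma\le3\beta^2.\tag{3.3}$$

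The geometrically growing probes in Line 1 are due to Chen and Hazan (2021). Problem (3.2) is a strictly convex least-squares problem. Its solution is linear in $\alpha$, so $\hat R$ is a filter supported on $[0,W)$.

In (3.3), we may restrict each $\hat S_j$ to $\mathrm{span}(y_0,\dots,y_{T_0-1})\oplus\mathbb R^{d_u}$. This leaves the objective unchanged and does not increase $\|\hat S\|_\gamma$. Hence (3.3) is a semidefinite program of size polynomial in $\kappa$ and $d_u$, and its minimum is attained.

### 3.2 Learning from the costs

The input $v_t$ affects the costs of roughly the next $\ell$ steps. We estimate the gradient of the total cost with respect to $v_t$, at the realized trajectory, by $\hat g_t$, and then correct it for the projection in Line 5:
$$\hat g_t=\sum_{j<\ell}\hat F_j^\top r_{t+j},\qquad\tilde g_t=\hat g_t+\mathbf 1\{\|\Theta_th_t\|>U\}\,\|\hat g_t\|\,\frac{v_t}{U}.\tag{3.4}$$
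Here $r_t=0$ for $t\ge T$. The update is
$$\Theta_{t+\ell}=\Theta_t-\eta\,\tilde g_th_t^\top,\qquad\Theta_{T_2}=\dots=\Theta_{T_2+\ell-1}=0.\tag{3.5}$$
It is causal because $\tilde g_t$ is known after step $t+\ell-1$.

The update interleaves $\ell$ copies of online gradient descent (Zinkevich, 2003; Weinberger and Ordentlich, 2002). The correction in (3.4) is the constraint reduction of Cutkosky and Orabona (2018). Both algorithms access observations and subgradients only through inner products.

## 4 Theoretical guarantees and proofs

Our main result bounds the regret of Algorithm 1.

**Theorem 1.** Let Assumption 1 hold, $T\ge3$ and $p\in(0,1)$. If every $c_t$ is $(1/\kappa)$-strongly convex, then Algorithm 1 with $N_0=\lceil d_u\sqrt T\rceil$ satisfies, with probability at least $1-p$,
$$\mathrm{Reg}_T\le\exp\big(O(d_u\tau\log^2\kappa)\big)+\mathrm{poly}(\kappa)\,d_u\sqrt T\log^2(T/p).$$
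For general convex costs and $N_0=\lceil(d_uT)^{2/3}\rceil$, the same holds with the second term replaced by $\mathrm{poly}(\kappa)(d_uT)^{2/3}\log(T/p)$. Both bounds also hold in expectation, with $\log T$ in place of $\log(T/p)$.

The constants $\kappa$ and $\tau$ need not be known.

**Corollary 1.** There is an algorithm that depends only on $d_u$ and $T$ with the following guarantee. Whenever Assumption 1 holds with $(1/\kappa)$-strongly convex costs, with probability at least $1-p$,
$$\mathrm{Reg}_T\le\exp(\mathrm{poly}(\kappa)d_u)+O\big(d_u\sqrt T\log^3(T/p)\big).$$

Both terms of the strongly convex bound are necessary.

**Theorem 2.** Fix $\kappa,\tau$, a horizon $T\ge\max(2,d_u^2)$, and any randomized algorithm. There are two instances satisfying Assumption 1, with $C=I$ and $c_t(z)=\|z\|^2$, on which respectively
$$\mathbb E[\mathrm{Reg}_T]\ge\kappa^{\lfloor(d_u-1)/3\rfloor}-\kappa^2-1\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T]\ge\Omega(d_u\sqrt T)-1.$$

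The proofs are completed in §4.6 and §4.7. Theorem 2 adapts known lower bounds to our model: the first is that of Chen and Hazan (2021), and the second parallels Shamir (2013) and Perdomo et al. (2021).

Relative to Chen and Hazan (2021), Theorem 1 removes the state dimension, full observation and controllability. Relative to Simchowitz (2020), it removes the stabilizing controller, the observation dimension and smoothness.

It also applies to the setting of Perdomo et al. (2021), with no warm start. Gaussian noise with trace-class covariance $\Sigma$ has squared norm $O(\mathrm{tr}(\Sigma)\log(T/p))$ at all $T$ steps, with probability $1-p$. For quadratic costs, rescaling gives the bound of Theorem 1 multiplied by this factor.

### 4.1 Probing bound

Lemmas 1 and 2 hold for every integer $b\ge2$, and the exponents hidden in $\mathrm{poly}(\kappa)$ there do not depend on $b$. This lets us choose $a_1$ afterwards.

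**Lemma 1.** Algorithm 2 satisfies $\sum_{j<H}\|\hat G_j-G_j\|\le\varepsilon$, and $\|z_t\|\le\kappa^{6T_0}$ for $t<T_0$.

*Proof.* Let $y^0_t$ be the observation under zero inputs. Assumption 1 gives $\|y_t^0\|\le\kappa^{t+3}$ and $\|G_j\|\le\kappa^{j+1}$. By superposition, for $1\le j<H$,
$$(\hat G_j-G_j)e_i=\sum_{l=1}^{i-1}\Lambda^{-l}G_{j+lH}\,e_{i-l}+\Lambda^{-i}y^0_{(i-1)H+j}.$$
For each $l$, the map that sends $e_i$ to $e_{i-l}$, or to zero if $i\le l$, has norm at most one. The operator formed by the last terms has norm at most the sum of its column norms. Therefore
$$\|\hat G_j-G_j\|\le2\sum\nolimits_{l\ge1}\Lambda^{-l}\kappa^{(l+1)H}\le4\kappa^{-2H}.$$
Since $H\ge2b\ge4$, the sum over $j$ is at most $4H\kappa^{-2H}\le2^{-H}\le\varepsilon$.

For $t<T_0$, we have $\|u_t\|\le\kappa^{4T_0}$ and $\|y_t\|\le\kappa^{t+3}+\kappa^{t+2}\kappa^{4T_0}$. This gives the second claim. ∎

### 4.2 Recovery of the minimum-energy response

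The following lemma is the core of the analysis. We show that sums of short pieces can approximate $R\alpha$, and that the penalty in (3.2) keeps the chosen sum close to a true trajectory.

**Lemma 2.** $\|\hat R-R\|_\gamma\le\mathrm{poly}(\kappa)e^{-b/8}$.

*Proof.* Define $z(u)$ like $\hat z(u)$, with $G$ in place of $\hat G$. For $t<H$ we have $e^{t/(2\tau)}\le1/\varepsilon$. Lemma 1 therefore gives
$$\|\hat z(u)-z(u)\|_2\le\varepsilon\|u\|_2,\qquad|\hat z(u)-z(u)|_\tau\le\|u\|_2\le\min\{|\hat z(u)|_\tau,|z(u)|_\tau\}.\tag{4.1}$$
Fix a unit vector $\alpha$.

**A good feasible point.** Let $x_k^\star,u_k^\star$ be the states and inputs of the trajectory $R\alpha$, and put $q_k=u_k^\star-Kx_k^\star$. Then $q_0=\alpha$ and $\|q_k\|\le\mathrm{poly}(\kappa)e^{-k/\beta}$.

Define $R^K$ like $R$, with $K$ in place of $K_\star$. Then $\|R^K_j\|\le\mathrm{poly}(\kappa)e^{-j/\tau}$, and
$$R\alpha=\sum\nolimits_{k\ge0}\sigma^k(R^Kq_k).$$
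Let $u^{(k)}$ be the first $H$ inputs of the nominal trajectory $R^Kq_k$. Then $u_0^{(0)}=\alpha$, and $z(u^{(k)})$ is the truncation of $R^Kq_k$ to $t<H$. By (4.1) and the decay of $R^K$,
$$|\hat z(u^{(k)})|_\tau\le\mathrm{poly}(\kappa)\|q_k\|,\qquad\|\hat z(u^{(k)})-R^Kq_k\|_2\le\mathrm{poly}(\kappa)\,\varepsilon\|q_k\|.$$
Also $\sum_{k\ge J}\|q_k\|\le\mathrm{poly}(\kappa)\varepsilon$. The objective of (3.2) at this point is thus at most $\|R\alpha\|_2^2+\mathrm{poly}(\kappa)\varepsilon$. Hence the minimizer $(\hat u^{(k)})_{k<J}$ satisfies
$$\|\hat R\alpha\|_2^2\le\|R\alpha\|_2^2+\mathrm{poly}(\kappa)\varepsilon,\qquad\sum\nolimits_{k<J}|\hat z(\hat u^{(k)})|^2_\tau\le\mathrm{poly}(\kappa)/\varepsilon.\tag{4.2}$$

**Each piece is close to $\mathcal G$.** Let $x_H$ be the nominal state after arbitrary inputs $u=(u_0,\dots,u_{H-1})$. By (2.3) and $\|z(u)_t\|\le e^{-t/(2\tau)}|z(u)|_\tau$,
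$$\|x_H\|\le2\kappa^2\sum_{j=1}^He^{-(j-1)/\tau}e^{-(H-j)/(2\tau)}|z(u)|_\tau\le\mathrm{poly}(\kappa)\,\varepsilon\,|z(u)|_\tau.$$
Continuing from $x_H$ with the gain $K$ adds a tail of norm at most $\mathrm{poly}(\kappa)\|x_H\|$. Together with (4.1), this gives $\tilde z(u)\in\mathcal G$, with first input $u_0$, such that
$$\|\tilde z(u)-\hat z(u)\|_2\le\mathrm{poly}(\kappa)\,\varepsilon\,|\hat z(u)|_\tau.\tag{4.3}$$

**Near-optimality implies closeness.** The signal $\tilde z=\sum_{k<J}\sigma^k\tilde z(\hat u^{(k)})$ belongs to $\mathcal G$ and has first input $\alpha$. By (4.2), (4.3) and the Cauchy–Schwarz inequality,
$$\|\tilde z-\hat R\alpha\|_2\le\mathrm{poly}(\kappa)\,\varepsilon\sqrt{J/\varepsilon}\le\mathrm{poly}(\kappa)\sqrt{b\varepsilon}.$$
Since $b\varepsilon\le1$, (4.2) now gives $\|\tilde z\|_2^2\le\|R\alpha\|_2^2+\mathrm{poly}(\kappa)\sqrt{b\varepsilon}$. By (2.2) and the triangle inequality,
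$$\|\hat R\alpha-R\alpha\|_2\le\mathrm{poly}(\kappa)(b\varepsilon)^{1/4}.$$
As $\alpha$ was arbitrary, the same bound holds for every $\|\hat R_j-R_j\|$.

Finally, $\gamma\le1/(2\beta)$ and $W\ge\beta b$. So any filter $X$ with $\|X_j\|\le\beta e^{-j/\beta}$ satisfies
$$\|X\|_\gamma\le3\beta^2,\qquad\sum\nolimits_{j\ge W}e^{\gamma j}\|X_j\|\le3\beta^2\sqrt\varepsilon.\tag{4.4}$$
It follows that
$$\|\hat R-R\|_\gamma\le eW\,\mathrm{poly}(\kappa)(b\varepsilon)^{1/4}+3\beta^2\sqrt\varepsilon\le\mathrm{poly}(\kappa)\,b^{5/4}e^{-b/4},$$
which implies the claim. ∎

### 4.3 Stability of the learned loop

We define $v=\hat Sz$ at all times, including the probing steps.

**Lemma 3.** Let $a_1$ be large enough. There are a filter $F$ with $\|F\|_\gamma\le6\beta^2$ and a signal $n$ with $\|n_t\|\le\mathrm{poly}(\kappa)$ such that every input sequence in (2.1) satisfies
$$z=Fv+n,\qquad v=\hat Sz.\tag{4.5}$$
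The objects $\hat S$, $F$ and $n$ do not depend on the learner's randomization.

If Algorithm 2 is followed by any inputs with $\|v_t\|\le U$, then for all $t\ge0$,
$$\|z_t\|\le\mathrm{poly}(\kappa)\,\kappa^{6T_0}\qquad\text{and}\qquad\|z_t\|\le\mathrm{poly}(\kappa)+e^{\gamma(T_1-t)}.\tag{4.6}$$

*Proof.* By (4.4), the truncation $S'$ of $S$ to $[0,W)$ is feasible in (3.3). Since $SR=I$,
$$\|S'\hat R-I\|_\gamma\le3\beta^2\|\hat R-R\|_\gamma+9\beta^4\sqrt\varepsilon.$$
The optimality of $\hat S$ and Lemma 2 give
$$\|\hat SR-I\|_\gamma\le6\beta^2\|\hat R-R\|_\gamma+9\beta^4\sqrt\varepsilon\le\mathrm{poly}(\kappa)e^{-b/8}.$$
Choose $a_1$ so that this is at most $1/2$. The Neumann series then gives $\|(\hat SR)^{-1}\|_\gamma\le2$.

By Proposition 1, $z=Rs+z^\circ$, and hence $s=(\hat SR)^{-1}(v-\hat Sz^\circ)$. This proves (4.5) with
$$F=R(\hat SR)^{-1},\qquad n=z^\circ-F\hat Sz^\circ.$$
These are deterministic because Algorithm 2 is.

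For $t<T_0$, (4.6) follows from Lemma 1, which also gives $\|v_t\|\le3\beta^2\kappa^{6T_0}$. For $t\ge T_0$, the probing steps contribute
$$\Big\|\sum\nolimits_{k<T_0}F_{t-k}v_k\Big\|\le18\beta^4\kappa^{6T_0}e^{-\gamma(t-T_0)}\le e^{\gamma(T_1-t)}.\tag{4.7}$$
The remaining terms of (4.5) contribute at most $6\beta^2U+\|n_t\|$. ∎

Algorithm 1 keeps $\|v_t\|\le U$ for $t\ge T_0$. Thus, for every outcome of its randomization, $\|z_t\|$, $\|r_t\|$ and $c_t(z_t)$ are at most $\mathrm{poly}(\kappa)$ for all $t\ge T_1$. By (2.3), the hidden state stays bounded as well.

### 4.4 Closed-loop estimation bound

Let $\Delta=\sum_{j\ge0}\|\hat F_j-F_j\|$.

**Lemma 4.** With probability at least $1-p$,
$$\Delta\le\mathrm{poly}(\kappa)\big(d_uN_0^{-1/2}\log(T/p)+1/T\big).$$

*Proof.* In (4.5), the signal $n$ and the inputs before $T_1$ are deterministic. The exploratory inputs are independent and centered, with covariance $I/d_u$. Hence $\mathbb E\hat F_j=F_j$ for $j<\ell$.

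There are at most $2N$ exploratory inputs. Changing one of them changes $\hat F_j$, in Hilbert–Schmidt norm, by at most
$$\frac{d_u}{N}\Big(2\sup_{t\ge T_1}\|z_t\|+2\|F\|_\gamma\Big)\le\lambda:=\mathrm{poly}(\kappa)\frac{d_u}N.$$
The increments of the Doob martingale of $\hat F_j$ are orthogonal and bounded by $\lambda$, so $\mathbb E\|\hat F_j-F_j\|_{\rm HS}^2\le2N\lambda^2$.

Apply McDiarmid's inequality to $\|\hat F_j-F_j\|_{\rm HS}$ and take a union bound over $j<\ell$. With probability at least $1-p$,
$$\max_{j<\ell}\|\hat F_j-F_j\|_{\rm HS}\le\lambda\sqrt{2N}+\lambda\sqrt{N\log(\ell/p)}.$$
The tail satisfies $\sum_{j\ge\ell}\|F_j\|\le6\beta^2/T$. Summing over $j$, with $N=\ell N_0$ and $\ell\le\mathrm{poly}(\kappa)\log T$, proves the lemma. ∎

### 4.5 Online gradient bound

For $\pi\in\Pi$, let $v^\pi=\hat Sz^\pi$. By Proposition 2, $\|v^\pi_t\|\le3\beta^3=U$.

**Lemma 5.** If $\Delta\le1$, then for every $\pi\in\Pi$,
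$$\sum_{t=T_2}^{T-1}\langle\hat g_t,v_t-v_t^\pi\rangle\le\mathrm{poly}(\kappa)\,\ell\sqrt{d_uT}.$$

*Proof.* By Proposition 2 and (4.4), $v^\pi=\Gamma z$, where $\Gamma=\hat S\Phi^\pi$ satisfies $\|\Gamma\|_\gamma\le9\beta^4$ and $\Gamma_0z_t=D_\pi y_t$. Put $\Theta^\pi=[D_\pi,\Gamma_1,\dots,\Gamma_{\ell-1}]$. This operator has rank at most $d_u$, so $\|\Theta^\pi\|_{\rm HS}^2\le\mathrm{poly}(\kappa)d_u$.

For $t\ge T_2\ge T_1+\ell$ and $j\ge\ell$, (4.6) gives $\|z_{t-j}\|\le\mathrm{poly}(\kappa)e^{\gamma(j-\ell)}$. Therefore
$$\|v_t^\pi-\Theta^\pi h_t\|\le\mathrm{poly}(\kappa)e^{-\gamma\ell}\le\mathrm{poly}(\kappa)/T.\tag{4.8}$$

We next claim that
$$\langle\hat g_t,v_t-v_t^\pi\rangle\le\langle\tilde g_t,\Theta_th_t-v_t^\pi\rangle.\tag{4.9}$$
This is an equality when $\|\Theta_th_t\|\le U$. Otherwise $\Theta_th_t=v_t+\lambda o$, where $\lambda>0$ and $o=v_t/U$ is a unit vector. The right side of (4.9) minus the left side then equals
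$$\lambda(\langle\hat g_t,o\rangle+\|\hat g_t\|)+\|\hat g_t\|(U-\langle o,v_t^\pi\rangle)\ge0.$$

By (3.5),
$$2\eta\langle\tilde g_t,(\Theta_t-\Theta^\pi)h_t\rangle=\|\Theta_t-\Theta^\pi\|_{\rm HS}^2-\|\Theta_{t+\ell}-\Theta^\pi\|_{\rm HS}^2+\eta^2\|\tilde g_t\|^2\|h_t\|^2.$$
Here $\|h_t\|^2\le\mathrm{poly}(\kappa)\ell$, and $\|\tilde g_t\|\le2\|\hat g_t\|\le\mathrm{poly}(\kappa)$ because $\Delta\le1$. Summing over $t$ telescopes along each residue class modulo $\ell$, which gives
$$\sum\nolimits_t\langle\tilde g_t,(\Theta_t-\Theta^\pi)h_t\rangle\le\mathrm{poly}(\kappa)\,\ell\,(d_u/\eta+\eta T).$$
Combining this with (4.8) and (4.9) proves the lemma. ∎

### 4.6 Proof of Theorem 1 and Corollary 1

**Cost before time $T_2$.** The benchmark's costs are nonnegative, so it suffices to bound the learner's. We have $T_0=O(d_u\tau\log\kappa)$ and $T_1\le\mathrm{poly}(\kappa)d_u$. By (4.6), the steps before $T_1$ cost at most
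$$T_1\,\mathrm{poly}(\kappa)\,\kappa^{12T_0}=\exp\big(O(d_u\tau\log^2\kappa)\big).$$
The steps in $[T_1,T_2)$ cost at most $\mathrm{poly}(\kappa)\ell N_0$. This already proves the theorem if $T\le T_2$.

**Regret after time $T_2$.** Below, sums over $t$ range over $[T_2,T)$. Fix $\pi\in\Pi$ and let
$$\mathcal R=\sum\nolimits_t\big(c_t(z_t)-c_t(z^\pi_t)\big).$$
Always $\mathcal R\le\mathrm{poly}(\kappa)T$. If $\Delta>1$, this implies (4.11) and (4.12) below, so assume $\Delta\le1$.

Put $\zeta=z-z^\pi$ and $\delta=v-v^\pi$. Applying (4.5) to both trajectories gives
$$\zeta=F\delta,\qquad\delta=\hat S\zeta.$$
If the costs are $\mu$-strongly convex, with $\mu\ge0$, then
$$\mathcal R\le\sum\nolimits_t\langle r_t,\zeta_t\rangle-\frac\mu2\sum\nolimits_t\|\zeta_t\|^2.$$

Split $\zeta_t=\sum_kF_{t-k}\delta_k$ at $k=T_2$. By (4.7) and the bound $U$ on all other inputs, the part with $k<T_2$ has norm at most $\mathrm{poly}(\kappa)e^{-\gamma(t-T_2)}$. Exchanging the order of summation in the other part gives
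$$\sum\nolimits_t\langle r_t,\zeta_t\rangle\le\sum\nolimits_t\langle g_t,\delta_t\rangle+\mathrm{poly}(\kappa),\qquad g_t:=\sum\nolimits_{j\ge0}F_j^\top r_{t+j}.$$
We have $\|g_t-\hat g_t\|\le\mathrm{poly}(\kappa)\Delta$. With $X^2=\sum_t\|\delta_t\|^2$, Lemma 5 yields
$$\mathcal R\le\mathrm{poly}(\kappa)\big(\ell\sqrt{d_uT}+\Delta\sqrt T\,X\big)-\frac\mu2\sum\nolimits_t\|\zeta_t\|^2.\tag{4.10}$$

**Convex costs.** Since $X\le2U\sqrt T$,
$$\mathcal R\le\mathrm{poly}(\kappa)\big(\ell\sqrt{d_uT}+\Delta T\big).\tag{4.11}$$

**Strongly convex costs.** As in Simchowitz et al. (2020), we use the negative quadratic term to absorb the estimation error. Because $\delta=\hat S\zeta$ and $\hat S$ has length $W$,
$$X^2\le4U^2W+9\beta^4\sum\nolimits_t\|\zeta_t\|^2.$$
Substitute this into (4.10) with $\mu=1/\kappa$, and maximize the resulting concave quadratic in $X$. This gives
$$\mathcal R\le\mathrm{poly}(\kappa)\big(\ell\sqrt{d_uT}+\Delta^2T\big).\tag{4.12}$$

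Bounds (4.11) and (4.12) hold for all $\pi\in\Pi$ simultaneously. Inserting Lemma 4 and the stated values of $N_0$ proves the high-probability claims. For the expectation, take $p=1/T$ and use $\mathcal R\le\mathrm{poly}(\kappa)T$ on the failure event. This proves Theorem 1. ∎

**Unknown constants.** If Assumption 1 holds for $(\kappa,\tau)$, then it holds for $(k,k)$ whenever $k\ge\kappa$, and $\Pi$ only grows. Let $Z_t=\max(1,\|z_0\|,\dots,\|z_{t-1}\|)$. Choose an absolute constant $a$ so that, for any $k\ge\kappa$, the following hold.

- With parameters $(k,k)$, the bound of Theorem 1 is at most $\exp(k^ad_u)+k^ad_u\sqrt T\log^2(T/p)$.
- With parameters $(k,k)$, the first bound in (4.6) is at most $\exp(k^ad_u)$.
- Under any inputs, $\|x_t\|,\|y_t\|\le\kappa^aZ_t$. This follows from (2.3).

The algorithm runs in epochs. Epoch $0$ runs Algorithm 1 with both parameters equal to
$$k_0=\max\Big\{2,\Big(\frac{\log T}{2d_u}\Big)^{1/a}\Big\},$$
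and has scale $M_0=1$. Epoch $i$ ends when a proposed $z_t$ has norm above $M_i\exp(k_i^ad_u)$. The learner then plays $u_t=0$ instead, and sets $k_{i+1}=2k_i$ and $M_{i+1}=k_{i+1}^aZ_{t+1}$.

Each epoch $i\ge1$ runs Algorithm 2 afresh with parameters $(k_i,k_i)$, followed by (3.1) with $v_t=0$. It divides observations by $M_i$ and multiplies inputs by $M_i$.

If $k_0\ge\kappa$, epoch $0$ never ends. The corollary then follows from Theorem 1, since $\exp(k_0^ad_u)\le\exp(2^ad_u)+\sqrt T$ and $k_0^a\le2^a+\log T$.

If $k_0<\kappa$, then $T\le\exp(2\kappa^ad_u)$. Once $k_i\ge\kappa$, the rescaled system satisfies Assumptions 1.1–1.4 with parameters $(k_i,k_i)$, so epoch $i$ never ends. Hence there are at most $1+\log_2\kappa$ epochs, all with $k_i<2\kappa$. Each multiplies $Z_t$ by at most $\kappa^ak_i^a\exp(k_i^ad_u)$. So both $T$ and every cost are at most $\exp(\mathrm{poly}(\kappa)d_u)$, which proves Corollary 1. ∎

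### 4.7 Proof of Theorem 2

Write $d=d_u$. In each case we draw a random instance. A lower bound on the average regret then holds for some fixed instance.

**The exponential term.** Take $\mathcal X=\mathbb R^d$, $B=C=I$, $x_0=e_1$, no disturbances, and $A=\kappa O$, where $O$ is a Haar-distributed orthogonal matrix. Assumption 1 holds with $K=L=-A$. The controller $u_t=-Ay_t$ belongs to $\Pi$ and has total cost $1+\kappa^2$.

Let $q_t$ be the component of $x_t$ orthogonal to $x_0,\dots,x_{t-1}$. Condition on the learner's random seed and on $Ox_0,\dots,Ox_{t-1}$. These determine $x_0,\dots,x_t$ and $u_t$, so
$$x_{t+1}=\kappa Oq_t+f_t$$
for a known vector $f_t$. By the invariance of Haar measure, $Oq_t$ is conditionally uniform on the sphere of radius $\|q_t\|$ in a subspace of dimension at least $d-t$.

The norm $\|q_{t+1}\|$ is at least the distance from $\kappa Oq_t$ to $\mathrm{span}(x_0,\dots,x_t,f_t)$, a space of dimension at most $t+2$. Thus, whenever $3t+4\le d$,
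$$\mathbb E\|q_{t+1}\|^2\ge\kappa^2\Big(1-\frac{t+2}{d-t}\Big)\mathbb E\|q_t\|^2\ge\kappa\,\mathbb E\|q_t\|^2.$$
At $t=\lfloor(d-1)/3\rfloor<T$, the learner's expected cost is therefore at least $\kappa^t$.

**The square-root term.** The density $\varphi(s)=\cos^2(\pi s/2)$ on $[-1,1]$ has mean zero and Fisher information $\pi^2$. Let the variables $T^{1/4}\theta_i$ for $i\le d$, and $2\omega_t$ for $t\ge0$, be independent with density $\varphi$. Then $\|\theta\|^2\le d/\sqrt T\le1$.

Take $\mathcal X=\mathbb R^2$, $A=0$, $C=I$, $\nu_t=0$, and
$$Bu=(0,\langle\theta,u\rangle),\qquad x_0=(1,0),\qquad w_t=\big(1,\ \tfrac12(1+\|\theta\|^2)+\omega_t\big).$$
Assumption 1 holds with $K=0$ and $L=0$. The second coordinate of $y_{t+1}$ is $m_\theta(u_t)+\omega_t$, where
$$m_\theta(u)=\langle\theta,u\rangle+\tfrac12(1+\|\theta\|^2).$$

The function $\|u\|^2+m_\theta(u)^2$ is $2$-strongly convex and is minimized at $u=-\theta/2$. The first coordinate of $y_t$ always equals $1$, so a static controller in $\Pi$ plays this input. Allowing for its last input cost, we obtain
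$$\mathbb E[\mathrm{Reg}_T]\ge\mathcal E-\tfrac14,\qquad\mathcal E:=\sum\nolimits_{t\le T-2}\mathbb E\|u_t+\theta/2\|^2.$$
We may assume $\mathcal E<\infty$.

Given the learner's seed, the joint density of $\theta$ and the observations is continuously differentiable in $\theta_i$, and vanishes at the ends of its range. For such a density, the van Trees inequality (Gill and Levit, 1995) states that any estimator of $\theta_i$ has mean squared error at least $1/\mathcal I_i$. Here $\mathcal I_i$ is the second moment of the $\theta_i$-derivative of the log-density.

This derivative is the prior score plus a sum of martingale differences. Since $\nabla_\theta m_\theta(u)=u+\theta$,
$$\sum\nolimits_i\mathcal I_i=\pi^2d\sqrt T+4\pi^2\sum\nolimits_{t\le T-2}\mathbb E\|u_t+\theta\|^2\le3\pi^2d\sqrt T+8\pi^2\mathcal E.$$
Apply the inequality to each estimator $-2u_t$, and use $\sum_i1/\mathcal I_i\ge d^2/\sum_i\mathcal I_i$. This gives
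$$4\mathcal E\,\big(3\pi^2d\sqrt T+8\pi^2\mathcal E\big)\ge(T-1)d^2,$$
and hence $\mathcal E=\Omega(d\sqrt T)$. ∎

## 5 Additional discussion on learning to stabilize

There is a geometric reason why the input dimension governs the exponent. For any stabilizing gain $K$, the dynamics can be written as
$$x_{t+1}=(A+BK)x_t+B(u_t-Kx_t)+w_t.$$
All growth of the state therefore enters through the range of $B$. Up to a bounded term and an exponentially damped one, the state lies in the span of the ranges of $(A+BK)^jB$ for $j<H$. This span has dimension at most $Hd_u$. The learner does not know $K$, but the span equals that of $B,AB,\dots,A^{H-1}B$, which is what probing explores.

The dependence on $\kappa$ cannot be dropped. Tsiamis et al. (2022) exhibit systems with few inputs that are exponentially hard to learn to control. In such examples, $\kappa$ itself grows rapidly with the dimension.

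Stabilization with little prior knowledge has a long history. Universal adaptive controllers achieve it asymptotically, even for infinite-dimensional systems, by searching through candidate controllers (Mårtensson, 1985; Logemann and Mårtensson, 1992). They do not provide regret bounds.

Hu et al. (2022) stabilize fully observed systems with $k$ unstable modes in $O(k\log d_x)$ steps, where $d_x$ is the state dimension, under conditions on the spectrum. Zhang et al. (2025) obtain dimension-free sample complexity under partial observation, assuming a small-gain condition on the stable part. Algorithm 2 needs no separation into stable and unstable parts.

Under stochastic noise, Lale et al. (2022) obtain $\widetilde O(\sqrt T)$ regret without an initial controller for finite-dimensional, fully observed systems. Liu (2026) characterizes the regret rates for partially observed Gaussian systems in a fixed compact parametric family, also without a supplied stabilizer.

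## 6 Concluding remarks

We determined the minimax regret of black-box control with strongly convex costs, up to logarithmic factors and the constant in the exponent, for fixed $\kappa$ and $\tau$. The lack of a stabilizing controller costs an additive term that is exponential in the number of inputs. The state and observation dimensions play no role.

Several questions remain. The exponents in Theorems 1 and 2 differ by a factor of order $\tau\log\kappa$, and we have not optimized the polynomial in $\kappa$. We do not prove that the $T^{2/3}$ rate for general convex costs is optimal. Finally, Algorithm 1 uses one subgradient per step, and it would be useful to know the best dimension-free rate when only cost values are revealed.
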